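# Lasso Sign Recovery with Known Signs: Dense Screening in Mildly Supersaturated Designs and the Limits of Equicorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When effect directions are known, current theory recommends supersaturated designs whose correlations are all close to a small positive constant. We show that this target can be far from optimal for lasso sign recovery. Our results are asymptotic in the run size $n$ and assume that the $k$ active factors are a uniformly random subset of the $p$ factors and have known signs. For every Hadamard order $m\ge2$ and fixed ratio $1<p/n<m/(m-1)$, we construct two-level designs on which the ordinary lasso recovers all signs, with probability tending to one, for $k$ of order $n/(\log n)^{1/(2m)}$. If $p-n$ is a suitable constant times $n/\log\log n$, then any fixed proportion below one of the factors may be active. Effects of size $n^{-1/2}$ times a power of $\log n$ suffice. We also prove converses for designs whose spectrum is bounded after a common correlation is removed, with $p/n$ bounded away from one. If all correlations are within $O(1/\log n)$ of that common value on the residual scale, recovery fails just beyond order $n/\log n$. Under an explicit restricted eigenvalue condition it fails for every $k=o(n)$ beyond order $n\sqrt{\log\log n/\log n}$. Failure means probability at most $1/2+o(1)$ across the whole solution path, for any effect sizes. We do not prove a converse for arbitrary designs.

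*Keywords:* Concatenated codes; Irrepresentable condition; Screening experiments; $\mathrm{Var}(s+)$-criterion; Variable selection

## 1 Introduction

A supersaturated design (SSD) studies $p$ factors in $n<p+1$ runs. Its use rests on effect sparsity, so a basic question is how many factors can be active before the analysis stops identifying them. This paper studies that question when the design may be chosen freely, the analysis is the lasso, and the experimenter knows the direction of each potential effect.

We use the model $y=\beta_0\mathbf 1+X\boldsymbol\beta+e$, where $X$ is an $n\times p$ matrix with entries $\pm1$ and $e\sim N(0,I)$. The support $A$ of $\boldsymbol\beta$ has size $k$. Because the directions are known, the levels can be labeled so that every active effect is positive. Following Stallrich et al. (2025), let $\Phi_\lambda(X\mid k,\beta)$ be the probability that the lasso with tuning parameter $\lambda$ returns the true sign vector, when $A$ is uniformly distributed and the active effects equal $\beta$. Its maximum over $\lambda$ is $\Phi_{\max}$. We write $C$ for the correlation matrix of the columns of $X$, $J$ for an all-ones matrix, and $\|\cdot\|$ for the Euclidean or spectral norm.

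### 1.1 Background and Open Problems

Weese et al. (2017) found by simulation that SSDs with positive, nearly constant correlations screen well when signs are known. Stallrich et al. (2025) asked two questions about this:

1. Do the targets of the usual design criteria lead to the SSDs with the highest recovery probability?
2. Why does positive correlation help?

They showed that, among completely symmetric correlation matrices and for a range of $\lambda$, a small positive correlation improves on orthogonality. That matrix has full rank, so no SSD attains it, and they left optimization over rank-deficient matrices open. Their search algorithm uses the completely symmetric matrix as its target, as does the sequential method of Han et al. (2026). The criteria of Singh and Stufken (2023) reward, among other things, active submatrices with eigenvalues near one.

Existing lasso theory for designs with $p$ proportional to $n$ stops at $k$ of order $n/\log n$. Wainwright (2009) proved that $n=2k\log(p-k)$ is the threshold for standard Gaussian designs. Candès and Plan (2009) reached the same order for incoherent deterministic designs with random supports and signs. Su et al. (2017) showed that, for Gaussian designs, errors on the lasso path are unavoidable when $k$ is proportional to $p$. Denser signals can be handled by noiseless linear programming (Donoho and Tanner, 2005) or by thresholding an estimate (Slawski and Hein, 2013; Tardivel and Bogdan, 2022). Those results do not concern the sign vector of the lasso itself, which is what $\Phi_\lambda$ measures.

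### 1.2 Contributions and Overview

Our main contribution is a construction for SSDs with fewer than two factors per run. With known signs, it gives $\Phi_{\max}\to1$ for every fixed $\beta>0$ in the following cases.

| Number of factors | Number of active factors |
|---|---|
| fixed $p/n<2$ | order $n/(\log n)^{1/4}$ |
| fixed $p/n<4/3$ | order $n/(\log n)^{1/8}$ |
| fixed $p/n<m/(m-1)$, $m$ a Hadamard order | order $n/(\log n)^{1/(2m)}$ |
| $p-n\sim 2n\log(1/\epsilon)/\log\log n$ | $\epsilon p$, for any fixed $0<\epsilon<1$ |

The designs arrange the factors in groups of $m$ whose columns are almost linearly dependent. Their correlations are far from constant and their active submatrices can be badly conditioned.

The second contribution shows that some such departure is necessary. We prove an impossibility theorem for known signs under a bounded spectrum and a restricted eigenvalue condition. It stops nearly equicorrelated designs at order $n/\log n$, and a much larger class of well-conditioned designs at $n/(\log n)^{1/2-o(1)}$. For large SSDs, the target in the first question is therefore the wrong one. The construction also gives an answer to the second question: positive correlation removes one side of the irrepresentable condition, and the remaining side can be enforced through negative correlations.

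Section 2 gives conditions for recovery. Section 3 constructs the designs, Section 4 gives the converses, and Section 5 discusses what remains open. All proofs follow the References.

## 2 Exact Conditions for Sign Recovery

Let $X_c$ be the centered and scaled design and $M=X_c^TX_c$, which is proportional to $C$. The lasso minimizes $\frac12\|y-X_cb\|^2+\lambda\|b\|_1$. Our constructions have columns of equal variance. Scaling then changes only the units of $\lambda$, so we omit it for them.

For a symmetric matrix $\Omega$ whose principal submatrix $\Omega_A$ is positive definite, define the *weights* and *slacks*
$$
a=\Omega_A^{-1}\mathbf 1,\qquad w_j=1-\Omega_{jA}a\quad(j\notin A).
$$
Slacks do not change when $\Omega$ is multiplied by a positive number. For $\Omega=M$, the KKT conditions show that the lasso solution is unique and has the correct signs if
$$
\boldsymbol\beta_A+M_A^{-1}X_{c,A}^Te-\lambda a>0,\qquad -\lambda(2-w_j)<\zeta_j<\lambda w_j\quad(j\notin A). \tag{1}
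$$
Here $\zeta_j$ is the inner product of $e$ with the residual of column $j$ after regression on the active columns. The weak forms of these inequalities are necessary. The irrepresentable condition is $0<w_j<2$ for all $j\notin A$.

**Lemma 1.** *Let $c\ge0$. Replacing $\Omega$ by $\Omega+cJ$ multiplies all weights and slacks by $(1+c\,\mathbf 1^Ta)^{-1}$.*

**Remark 1.** Enough common correlation enforces $w_j<2$, but no amount of it changes the sign of a slack. Slawski and Hein (2013) use a related separation of a common direction to compare nonnegative least squares with the nonnegative lasso.

**Remark 2.** Common correlation is easy to produce. Let $X_0$ have $n-h$ runs and balanced columns, and append $h$ runs with every factor at its high level. Then
$$
M=X_0^TX_0+\frac{h(n-h)}{n}J. \tag{2}
$$

It remains to make the slacks positive. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so its weights are nonnegative. This is an instance of the positive cone condition of Efron et al. (2004). If the inner products with inactive columns are also nonpositive, every slack is at least one. The next lemma combines this fact with Lemma 1 and accounts for the noise.

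**Lemma 2.** *Let $n$ be sufficiently large, $2\le Q\le n^{1/30}$, $p\le nQ$ and $n^{3/4}\le h\le n/2$. Form $X$ as in Remark 2. Suppose $X_0^TX_0/\kappa$ is block diagonal with blocks $Z_\ell+\alpha'J$, where $n/Q\le\kappa\le2n$ and $0\le\alpha'\le Q$. Suppose each $Z_\ell$ has order at most $Q$, entries at most $Q$ in absolute value, and nonpositive off-diagonal entries.*

*For each $k\ge\sqrt n$ there is a $\lambda$ with the following property. If $|A|=k$, the active principal submatrix of every $Z_\ell$ has all eigenvalues at least $1/4$, and all active effects are at least $500Q^8\log n/\sqrt n$, then (1) holds with probability at least $1-n^{-2}$.*

## 3 Exact Design Construction

### 3.1 A block with one-sided correlations

We first need a small SSD whose correlations exceed their average only slightly and whose small submatrices are well conditioned. Put $d=2^{12}$.

**Lemma 3.** *Let $q$ be a sufficiently large power of two, $1\le r\le q$ an integer, $P=rq^3$ and $\alpha=(q+1)/q^2$. There is a $dq^3\times P$ matrix $G$ with entries $\pm1$ such that*
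$$
\Gamma:=\frac{G^TG}{dq^3}=(1-\alpha)I-N+\alpha J .
$$
*Here $N$ has zero diagonal and entries in $[0,\alpha]$, and $\|N_S\|\le1/3$ whenever $|S|\le q^2/32$.*

The proof starts from an algebraic code with parameters of the same order as those of Sidel'nikov (1971). Balla (2023) studies the limits of such codes. We obtain the bound on $\|N_S\|$ by stacking $d$ copies of the code with independently permuted columns.

### 3.2 Grouping the factors

We assign a group of $m$ factors to each column of $G$, in the manner of a concatenated code (Forney, 1966). Contrasts within a group are measured precisely. Only the group totals are measured through $G$, and these are measured weakly.

Let $\mathcal H_s$ be a Hadamard matrix of order $s$ with first column $\mathbf 1$, and let $\mathcal H_s^-$ be this matrix without that column. Take Hadamard orders $m,t,u\ge2$ and apply Lemma 3 with $r=(t-1)d$. Then $\nu=udq^3$ is also a Hadamard order. Define
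$$
Y=\mathcal H_u^-\otimes G\otimes\mathbf 1_t,
$$
and let $D$ consist of any $(u-1)P$ of the $uP$ columns of $\mathcal H_\nu\otimes\mathcal H_t^-$. Let $W$ be a conference matrix of order $v$. Thus $W$ has zero diagonal, other entries $\pm1$, and $W^TW=(v-1)I$. Set
$$
X_0=W\otimes D\otimes(\mathcal H_m^-)^T+I_v\otimes Y\otimes J_{(m-1)\times m}. \tag{3}
$$
The two terms occupy complementary positions, so $X_0$ is a two-level design. Filling the diagonal of a conference matrix in this way goes back to Paley (1933). Jones et al. (2020) use Hadamard factors to make blocks of an SSD mutually orthogonal.

Both $D$ and $Y$ have balanced columns, and
$$
D^TD=\nu tI,\qquad D^TY=0,\qquad Y^TY=\nu t\,I_{u-1}\otimes\Gamma .
$$
Hence $X_0$ has balanced columns, and $X_0^TX_0/(\nu t)$ is block diagonal. Each block equals $Z+(m-1)\alpha J$, where
$$
Z=(v-1)\,I_P\otimes(mI_m-J_m)+(m-1)\{(1-\alpha)I_P-N\}\otimes J_m. \tag{4}
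$$
A block contains $P$ groups of $m$ factors. Call a group *full* if all of its factors are active.

**Lemma 4.** *Suppose $m\le q$ and $v-1\ge28q^8$. Then $Z$ has nonpositive off-diagonal entries. If a set $S$ of factors in a block contains at most $q^2/32$ complete groups, every eigenvalue of $Z_S$ is at least $1/4$.*

Only full groups count against the limit in Lemma 4. If a proportion $\epsilon$ of the factors is active, the expected proportion of full groups is at most $\epsilon^m$. This reduction gives the main theorem.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$. Let $m\ge2$ be a Hadamard order, let $\eta\ge(\log n)^{-1/2}$, and suppose*
$$
n\le p\le(1-\eta)\frac{m}{m-1}\,n .
$$
*There is an $n\times p$ two-level design $X$ such that, for every $k\ge\sqrt n$ with*
$$
\left(\frac kp\right)^m\le\frac{c_0\,\eta}{\sqrt{\log n}}, \tag{5}
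$$
*some $\lambda$ gives $\Phi_\lambda(X\mid k,\beta)\ge1-1/n$ for all $\beta\ge(\log n)^{42}/\sqrt n$. The active effects may also be unequal, provided each meets this lower bound.*

**Corollary 1.** *Assume $k\ge\sqrt n$ and $\beta\ge(\log n)^{42}/\sqrt n$. In each of the following cases there are two-level SSDs with $\Phi_{\max}(X\mid k,\beta)\to1$.*

*(a) The Hadamard order $m\ge2$ and the ratio $1<\rho<m/(m-1)$ are fixed, $p=\lfloor\rho n\rfloor$, and $k\le c_1n(\log n)^{-1/(2m)}$, where $c_1>0$ depends only on $m$ and $\rho$.*

*(b) The proportion $0<\epsilon<1$ is fixed, $k\le\epsilon p$, and $p$ follows a suitable sequence with*
$$
p-n=(2+o(1))\,\frac{n\log(1/\epsilon)}{\log\log n}.
$$

**Remark 3.** A unique lasso solution has fewer than $n$ nonzero coordinates. Any design that recovers $k=\lfloor\epsilon p\rfloor$ factors therefore has $p-n=O(n)$. The excess of factors over runs in (b) is within a factor $O(\log\log n)$ of this limit.

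## 4 Limits of Well-Conditioned Designs

For any $0\le c<1$ we may write
$$
C=(1-c)(I+H)+cJ, \tag{6}
$$
where $H$ is symmetric with zero diagonal. The completely symmetric target is $H=0$. The matrix $I+H$ has trace $p$ and rank at most $n$, so every SSD satisfies
$$
\frac1p\sum_{i,j}H_{ij}^2\ge\frac pn-1. \tag{7}
$$
The next theorem shows that spreading this unavoidable sum of squares over many small entries is harmful.

We consider sequences of designs with $p\to\infty$, and $c$ may vary along the sequence. Say that *recovery fails at $k$* if, for uniformly random $A$ of size $k$ and any positive effects, the probability that some lasso solution at some $\lambda>0$ has the correct signs is at most $1/2+o(1)$.

**Theorem 2.** *Fix $B,\tau,\gamma>0$. Suppose $\|H\|\le B$, $k=o(p)$, and:*

*(i) with probability tending to one, a uniformly random principal submatrix of $I+H$ of order $3k$ has smallest eigenvalue at least $\tau$;*

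*(ii) for some $\mu\ge1/\log p$ with $\mu=o(k/p)$,*
$$
\frac1p\sum_{i,j}H_{ij}^2\,1\{|H_{ij}|\le\mu\}\ge\gamma .
$$

*Then, with probability tending to one, some inactive factor has negative slack. Consequently recovery fails at $k$.*

With random signs, a slack is an affine function of independent signs once the support is given. With known signs the only randomness is the support, which enters through a matrix inverse. Our proof changes the support slightly so as to make one slack negative, and shows that the changed support is statistically indistinguishable from the original.

**Corollary 2.** *Suppose $\|H\|=O(1)$.*

*(a) If $\liminf p/n>1$ and $\max_{i,j}|H_{ij}|=O(1/\log p)$, recovery fails at every $k$ with*
$$
\frac{p}{\log p}\ll k\ll\frac{p\log\log p}{\log p}.
$$

*(b) Fix $0<\tau_-\le1\le\tau_+$ with $\liminf p/n>1+(\tau_+-1)(1-\tau_-)$, and let*
$$
p\sqrt{\frac{\log\log p}{\log p}}\ll k\ll p .
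$$
*If a uniformly random principal submatrix of $I+H$ of order $3k$ has all eigenvalues in $[\tau_-,\tau_+]$ with probability tending to one, then recovery fails at $k$.*

For example, take $p/n\to3/2$, $k=\lfloor n/(\log n)^{1/3}\rfloor$ and a fixed $\beta>0$. Corollary 1 gives designs with $\Phi_{\max}\to1$, while every design covered by Corollary 2(b) has $\Phi_{\max}\le1/2+o(1)$. A $\Phi_{\max}$-optimal design must therefore violate one of these spectral conditions.

**Remark 4.** A balanced design attaining the $\mathrm E(s^2)$ lower bound of Tang and Wu (1997) has $\|C\|=p/(n-1)$. If $p/n\to\rho\in(1,\infty)$, we may take $\tau_+$ just above $\rho$. Part (b) then requires only that the smallest eigenvalue of the random submatrix stay bounded away from zero. This remains true after all-high runs are appended.

The exponent $1/2$ in part (b) is the correct one, as the block of Lemma 3 shows when it is used without grouping.

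**Proposition 1.** *Fix $\rho\ge6/5$ and $\beta>0$, and let $p=\lfloor\rho n\rfloor$. For some $c_2>0$ and $k=\lfloor c_2n/\sqrt{\log n}\rfloor$, there are two-level designs with $\Phi_{\max}(X\mid k,\beta)\to1$ that have $\|H\|=O(1)$ and meet the eigenvalue condition of Corollary 2(b) with $[\tau_-,\tau_+]=[3/5,7/5]$.*

## 5 Summary

For known signs, random supports and large $n$, we have shown the following.

1. **Mildly supersaturated designs need little sparsity.** The power of $\log n$ lost by the lasso can be made arbitrarily small by taking the fixed ratio $p/n$ close to one. An excess of order $n/\log\log n$ factors is compatible with any fixed active proportion below one.
2. **The completely symmetric matrix is a poor target for large SSDs.** Under the spectral conditions of Section 4, designs close to it fail at sparsity levels where other designs succeed.
3. **Positive correlation supplies half of the recovery condition.** It controls the upper bound on the slacks. Their signs are determined by the rest of the correlation matrix.

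These results have limits. The constants are very large, and we make no claim about practical run sizes. The construction assumes that every sign is specified correctly, and its tuning parameter depends on $k$. We have not determined whether exact $\mathrm{Var}(s+)$-optimal designs satisfy the hypotheses of Section 4.

The main open problem is a converse without spectral conditions. We do not know whether the exponents $1/(2m)$ are optimal, or whether any design can recover $k$ proportional to $n$ at a fixed ratio $p/n>1$. It would also be useful to learn whether small groups of negatively correlated factors, together with a few all-high runs, are good starting points for design searches at moderate $n$.

## 6 Supplementary Material: Proofs

### 6.1 Proof of Lemma 1

Extend $a$ by zero outside $A$ and $w$ by zero on $A$, so that $\Omega a=\mathbf 1-w$. With $s=\mathbf 1^Ta\ge0$ we have $(\Omega+cJ)a=(1+cs)\mathbf 1-w$. Divide by $1+cs$. ∎

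### 6.2 Proof of Lemma 2

Let block $\ell$ contain $k_\ell$ active factors. Write the active submatrix of $Z_\ell$ as $\sigma(I-T)$, where $\sigma$ is its largest eigenvalue. The matrix $T$ is entrywise nonnegative and has eigenvalues in $[0,1)$. The Neumann series shows that the weights of $Z_\ell$ are nonnegative.

Since $\sigma\le Q^2$, the sum $s_\ell$ of these weights lies in $[k_\ell/Q^2,4k_\ell]$. In particular each weight is at most $4Q$, and the slacks of $Z_\ell$ lie in $[1,5Q^2]$. A block with no active factors has $s_\ell=0$ and slacks equal to one.

By Lemma 1, adding $\alpha'J$ multiplies these quantities by a number in $[1/(5Q^2),1]$. The total weight $s$ of the block diagonal matrix therefore satisfies
$$
k/(5Q^4)\le s\le4k .
$$
By (2), $M/\kappa$ is obtained by adding $c'J$ with $c'=h(n-h)/(n\kappa)\ge h/(4n)$. This multiplies the weights and slacks by $\omega=(1+c's)^{-1}$. For large $n$ we have $c's\ge n^{1/4}/(20Q^4)\ge5Q^2$. The slacks and weights of $M$ thus satisfy
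$$
\frac{\omega}{5Q^2}\le w_j\le1,\qquad 0\le a_i\le\frac{4Q^2\omega}{n}.
$$

Choose $\lambda=5Q^2(1+4kc')\sqrt n\log n$, which does not depend on $A$. Because $1\le(1+4kc')\omega\le20Q^4$,
$$
\lambda(2-w_j)\ge\lambda w_j\ge\sqrt n\log n,\qquad \lambda a_i\le400Q^8\log n/\sqrt n .
$$
Each $\zeta_j$ has variance at most $n$. Since $M_A\succeq\kappa I/4$, each coordinate of $M_A^{-1}X_{c,A}^Te$ has variance at most $4Q/n$. A union bound shows that (1) fails with probability at most $2p\exp\{-(\log n)^2/2\}\le n^{-2}$. ∎

### 6.3 Proof of Lemma 3

**Part 1: The code.** Fix $r$ elements of $\mathbb F_q$. Let $\mathcal F$ be the set of functions from $\mathbb F_{q^2}$ to $\mathbb F_q$ of the form
$$
f(z)=x_0+x_1z+(x_1z)^q+x_2z^{q+1},
$$
where $x_0\in\mathbb F_q$, $x_1\in\mathbb F_{q^2}$ and $x_2$ is one of the fixed elements. Then $|\mathcal F|=P$, and by the degree bound two distinct members agree at no more than $q+1$ points.

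For uniformly random $f$ and $z\ne z'$, the pair $(f(z),f(z'))$ is uniform on $\mathbb F_q^2$. Indeed, the trace of $x_1(z-z')$ is uniform, and $x_0$ is uniform and independent of it.

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. It takes values $\pm1$. Define $G_0$ with rows indexed by $(z,s)\in\mathbb F_{q^2}\times\mathbb F_q$, columns indexed by $\mathcal F$, and entries $\chi(sf(z))$. Then $G_0^TG_0/q^3=K+J/q$, where
$$
K_{fg}=q^{-2}\sum_z\big(1\{f(z)=g(z)\}-1/q\big).
$$
The matrix $q^3K$ is the Gram matrix of the rows with $s\ne0$, so $K\succeq0$. Put
$$
N_0=(1-\alpha)I+q^{-2}J-K. \tag{8}
$$
This matrix has zero diagonal and entries in $[0,\alpha]$. The norm of a symmetric nonnegative matrix is its largest eigenvalue. Hence (8) gives
$$
\|(N_0)_S\|\le2\qquad\text{whenever } |S|\le s_0:=q^2/32 . \tag{9}
$$

For any vector $x$ and uniformly random $g\in\mathcal F$, the variable $(Kx)_g$ is a sum over $z$ of pairwise independent terms with mean zero. Adding their variances gives
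$$
\mathbb E(Kx)_g^2=q^{-3}x^TKx. \tag{10}
$$
Suppose now that $x\ge0$, $\|x\|\le1$ and $x$ has at most $s_0$ nonzero entries. Then $x^TN_0x\ge0$, so (8) gives $x^TKx\le2$. By Chebyshev's inequality, $(Kx)_g<-q^{-5/4}$ for at most a fraction $2q^{-1/2}$ of all $g$. Every other $g$ outside the support of $x$ satisfies
$$
(N_0x)_g\le\theta_0:=q^{-2}\sqrt{s_0}+q^{-5/4}. \tag{11}
$$

**Part 2: Stacking permuted copies.** Let $G$ be the stack of $d$ copies of $G_0$ whose columns are permuted independently and uniformly. Let $N^{(1)},\dots,N^{(d)}$ be the corresponding permuted copies of $N_0$, and let $N$ be their average. Then $\Gamma$ has the stated form, and it remains to bound $\|N_S\|$.

A *list* of length $b\le s_0$ consists of distinct indices $i_1,\dots,i_b$ and positive multiples $x_1,\dots,x_b$ of $q^{-2}$ with $\sum x_s^2\le1$. There are at most $q^{6b}$ such lists. Call a pair $(s,l)$ *bad* if
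$$
\sum_{s'<s}N^{(l)}_{i_si_{s'}}x_{s'}>\theta_0 .
$$
For a fixed list, reveal the permuted positions of its indices one at a time. Each new position is uniform on at least half of $\mathcal F$. By (11), each pair is bad with conditional probability at most $4q^{-1/2}$.

The probability of at least $14b$ bad pairs is therefore at most $2^{db}(4q^{-1/2})^{14b}$. Summing over all lists gives at most $\sum_{b\ge1}(2^d4^{14}/q)^b$, which is less than one for large $q$. Fix permutations for which every list of length $b$ has at most $14b$ bad pairs.

Let $|S|\le s_0$ and take a nonnegative unit eigenvector of $N_S$ for the eigenvalue $\|N_S\|$. Round its entries down to multiples of $q^{-2}$. By (9) this changes its quadratic form by at most $4/q$. Discard zero entries and sort the others in decreasing order to obtain a list $x$.

Every initial segment of this list is also a list, so summation by parts gives
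$$
\sum_l\ \sum_{s:(s,l)\text{ bad}}x_s^2\le14 .
$$
In the expansion $x^TN^{(l)}x=2\sum_sx_s\sum_{s'<s}N^{(l)}_{i_si_{s'}}x_{s'}$, the pairs that are not bad contribute at most $2\sqrt{s_0}\,\theta_0\le1/16+2q^{-1/4}$. By nonnegativity, (9) and the Cauchy–Schwarz inequality, the bad pairs contribute at most $4(\sum_{s:(s,l)\text{ bad}}x_s^2)^{1/2}$. Averaging over $l$,
$$
\|N_S\|\le\frac1{16}+4\sqrt{\frac{14}d}+2q^{-1/4}+\frac4q<\frac13
$$
for large $q$. ∎

### 6.4 Proof of Lemma 4

The off-diagonal entries of $Z$ equal $-(v-1)+(m-1)(1-\alpha)$ within a group and $-(m-1)N_{gg'}$ between groups $g$ and $g'$. Both are nonpositive.

Let $x$ be supported on $S$. Write $x_g$ for its restriction to group $g$ and $\sigma_g=\mathbf 1^Tx_g$. Put
$$
\Delta=\sum_g(m\|x_g\|^2-\sigma_g^2)=m\|x\|^2-\|\sigma\|^2 .
$$
Every term of this sum is nonnegative. By (4),
$$
x^TZx=(v-1)\Delta+(m-1)\{(1-\alpha)\|\sigma\|^2-\sigma^TN\sigma\}.
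$$

Write $\sigma=\sigma'+\sigma''$, where $\sigma'$ is the part on groups contained in $S$. For any other group, $x_g$ has at most $m-1$ nonzero entries, so $\sigma_g^2\le(m-1)\|x_g\|^2$. It follows that $\|\sigma''\|^2\le(m-1)\Delta$.

Lemma 3 and the row sum bound $\|N\|\le P\alpha\le2q^3$ give
$$
\sigma^TN\sigma\le\tfrac13\|\sigma'\|^2+4q^3\|\sigma'\|\|\sigma''\|+2q^3\|\sigma''\|^2\le\tfrac12\|\sigma\|^2+28q^6\|\sigma''\|^2 .
$$
Therefore
$$
x^TZx\ge\{v-1-28q^6(m-1)^2\}\Delta+(m-1)(\tfrac12-\alpha)\|\sigma\|^2\ge\tfrac14(\Delta+\|\sigma\|^2)\ge\tfrac14\|x\|^2 .\qquad∎
$$

### 6.5 Proof of Theorem 1

We use two classical facts. First, a conference matrix of order $v$ exists when $v-1$ is an odd prime power, and a Hadamard matrix of order $u$ exists when $u-1$ is a prime congruent to $3$ modulo $4$ (Paley, 1933). Second, by the prime number theorem for this progression, with its classical error term, there is a Hadamard order in $[x(1-1/\log x),x]$ for every large $x$.

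**Part 1: Parameters.** The hypotheses imply $m\le1/\eta\le\sqrt{\log n}$. Choose powers of two $t$ and $q$, and a power of three $v-1$, with
$$
\frac2\eta\le t<\frac4\eta,\qquad4d\sqrt{\log n}\le q<8d\sqrt{\log n},\qquad28q^8\le v-1<84q^8 .
$$
Then $r=(t-1)d\le q$ and $m\le q$.

Design (3) has $n_0=udq^3tv(m-1)$ runs. Let $u$ be the largest Hadamard order with $n_0\le n-n^{3/4}$. The ratio $n_0/u$ is bounded by a fixed power of $\log n$, so $h=n-n_0$ satisfies $n^{3/4}\le h=O(n/\log n)$. The number of columns is
$$
v(u-1)Pm=\frac m{m-1}\Big(1-\frac1t\Big)\Big(1-\frac1u\Big)n_0\ge(1-\eta)\frac m{m-1}\,n
$$
for large $n$. Delete columns until $p$ remain, and append $h$ all-high runs. A group that has lost a column is never full.

By (4) and Lemma 4, the structural hypotheses of Lemma 2 hold with $\kappa=\nu t$, $\alpha'=(m-1)\alpha$ and $Q=q^{10}=O((\log n)^5)$. For large $n$ we have $500Q^8\log n\le(\log n)^{42}$.

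**Part 2: Random supports.** Any specified $s$ factors are all active with probability at most $(k/p)^s$. A given block therefore contains $s_0=q^2/32$ or more full groups with probability at most
$$
\binom P{s_0}\Big(\frac kp\Big)^{ms_0}\le\left(\frac{eP(k/p)^m}{s_0}\right)^{s_0}. \tag{12}
$$
By (5), $P(k/p)^m\le32c_0d^2q^2$. Take $c_0=(2^{10}e^2d^2)^{-1}$. Then (12) is at most $e^{-s_0}\le n^{-3}$.

There are at most $2n$ blocks. Outside an event of probability $2n^{-2}$, Lemma 4 verifies the eigenvalue hypothesis of Lemma 2 in every block. The total failure probability is at most $3n^{-2}\le1/n$. ∎

### 6.6 Proof of Corollary 1

For (a), take $\eta=1-\rho(m-1)/m$ in Theorem 1.

For (b), take $\eta=(\log\log n)^{-2}$ and let $m$ be the smallest Hadamard order with $\epsilon^m\le c_0\eta/\sqrt{\log n}$. The density of Hadamard orders gives $m\sim\log\log n/\{2\log(1/\epsilon)\}$. Set $p=\lfloor(1-\eta)mn/(m-1)\rfloor$. Since $\eta=o(1/m)$, we have $p-n\sim n/m$. ∎

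### 6.7 Proof of Theorem 2

Throughout, $K$ denotes a constant depending only on $B,\tau,\gamma$, whose value may change, and $\circ$ is the entrywise product. Put $\epsilon=k/p$ and $\theta=\epsilon^{-1}(\epsilon/\mu)^{1/4}$. Then
$$
\theta\epsilon\to\infty,\qquad\theta\mu\to0,\qquad\theta^2\epsilon=o(\log p).
$$

We use one sampling inequality. Let $\Omega$ have zero diagonal. Let $\xi,\xi'$ be random diagonal matrices with entries in $\{0,\pm1\}$, each entry nonzero with probability at most $\pi\le1$, and with the pairs $(\xi_{ii},\xi'_{ii})$ independent over $i$. For a fixed vector $z$,
$$
\mathbb E\|\xi\Omega\xi'z\|^2\le\pi\,\mathbb E\|\Omega\xi'z\|^2\le2\pi^2\|\Omega\|^2\|z\|^2. \tag{13}
$$
The first inequality holds because $(\Omega\xi'z)_i$ is independent of $\xi_{ii}$. The second follows by separating the mean and variance of $\xi'z$.

**Part 1: An undetectable change of support.** Let $\tilde H$ be $H$ with all entries larger than $\mu$ in absolute value replaced by zero, and let $f^j$ be its $j$th column. By (ii), the set $\mathcal J=\{j:\|f^j\|^2\ge\gamma/2\}$ has at least $\gamma p/(2B^2)$ elements.

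Include each index in $U$ independently with probability $2\epsilon$. Include each member of $U$ in $A_0$ independently with probability $1/2$. Independently choose $j$ uniformly from $\mathcal J$, and write $f=f^j$.

Call $i\in U$ *eligible* if $f_i>0$ and $i\notin A_0$, or if $f_i<0$ and $i\in A_0$. Switch the membership of each eligible $i$ independently with probability $\theta|f_i|$, and call the resulting set $A'$. Given $j$, the indices independently fall in $A'$, in $U\setminus A'$, or outside $U$, with probabilities $\epsilon(1+\theta f_i)$, $\epsilon(1-\theta f_i)$ and $1-2\epsilon$.

We apply the second moment method for mixtures (Ingster and Suslina, 2003). The $\chi^2$ divergence of the law of $(U,A')$ from that of $(U,A_0)$ satisfies
$$
1+\chi^2=\frac1{|\mathcal J|^2}\sum_{j,j'\in\mathcal J}\prod_i(1+2\epsilon\theta^2f_i^jf_i^{j'})\le\frac1{|\mathcal J|^2}\sum_{j,j'\in\mathcal J}\exp\{2\epsilon\theta^2\langle f^j,f^{j'}\rangle\}.
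$$
The symmetric matrix $H-\tilde H$ has absolute row sums at most $B^2/\mu$, so $\|\tilde H\|=O(\log p)$. Hence
$$
\sum_{j,j'}\langle f^j,f^{j'}\rangle^2\le\|\tilde H\|^2B^2p=O(p\log^2p).
$$
Only a fraction $O(p^{-1/2}\log^2p)$ of the pairs have inner product above $p^{-1/4}$, and each such pair has exponential term at most $\exp(2\epsilon\theta^2B^2)=p^{o(1)}$. Every other term is at most $1+o(1)$. Thus $\chi^2\to0$, and the two laws are at total variation distance $o(1)$.

**Part 2: Update formulas.** By (i) and interlacing, the event $I+H_U\succeq\tau I$ has probability tending to one. So does the event $j\notin U$. We work on these events, with vectors indexed by $U$. Put $b=H_{Uj}$.

For $A\subseteq U$, let $\xi$ be its diagonal indicator matrix and define
$$
T_A=(I+H_U\xi)^{-1}=I-H_U\xi(I+H_A)^{-1}\xi,\qquad R_A=T_AH_U,
$$
$$
x(A)=T_A\mathbf 1,\qquad y(A)=T_Ab,\qquad\psi(A)=b^T\xi T_A\mathbf 1 .
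$$
Here $(I+H_A)^{-1}$ is extended by zeros. The slack of $j$ for the matrix $I+H$ is $1-\psi(A)$. We have $\|T_A\|,\|R_A\|\le K$. Because $H$ has zero diagonal,
$$
|(R_A)_{ii}|\le r_i/\tau,\qquad\text{where } r_i=\sum_{l\in U}H_{il}^2\le B^2 .
$$

Let $\hat A\subseteq U$ have indicator $\hat\xi$, and put $\delta=\hat\xi-\xi$. The resolvent identity gives
$$
T_{\hat A}=(I-R_{\hat A}\delta)T_A,\qquad T_A=(I+R_A\delta)T_{\hat A}.
$$
The first equation implies
$$
\|x(\hat A)-x(A)\|\le K\|\delta x(A)\|,\qquad\|y(\hat A)-y(A)\|\le K\|\delta y(A)\|. \tag{14}
$$
Together the two equations give $x(\hat A)-x(A)=-(I-R_{\hat A}\delta)R_A\delta x(A)$. Therefore
$$
\|\delta\{x(\hat A)-x(A)\}\|\le K\|\delta R_A\delta x(A)\| .
$$
Finally, $\hat\xi T_{\hat A}-\xi T_A=T_A^T\delta T_{\hat A}$, as one checks by multiplying on the left by $I+\xi H_U$ and on the right by $I+H_U\hat\xi$. Hence $\psi(\hat A)-\psi(A)=y(A)^T\delta x(\hat A)$, and
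$$
\big|\psi(\hat A)-\psi(A)-y(A)^T\delta x(A)\big|\le K\,\|\delta y(A)\|\,\|\delta R_A\delta x(A)\|. \tag{15}
$$

**Part 3: The initial support.** Let $g_i=f_i$ for eligible $i$ and $g_i=0$ otherwise. With probability tending to one,
$$
\gamma\epsilon/4\le\|g\|^2\le2B^2\epsilon,\qquad|\psi(A_0)|\le1, \tag{16}
$$
$$
\|y(A_0)-b\|^2+\|g\circ(x(A_0)-\mathbf 1)\|^2+\|g\circ r\|^2\le\epsilon^{3/2}. \tag{17}
$$

To prove (16), note that given $j$ the variable $\|g\|^2$ has mean $\epsilon\|f\|^2$ and variance at most $\mu^2\epsilon B^2=o(\epsilon^2)$. The average of $\psi(A_0)^2$ over $j\in\mathcal J$ is at most $K|A_0|/p=O_P(\epsilon)$.

To prove (17), use $I-T_{A_0}=T_{A_0}H_U\xi$ and apply (13) to $H$. This gives $\|y(A_0)-b\|^2=O_P(\epsilon^2)$ and $\|x(A_0)-\mathbf 1\|^2=O_P(\epsilon^2p)$. The vector $x(A_0)$ does not depend on $j$, and $\sum_j(f_i^j)^2\le B^2$ for each $i$. Averaging over $j$ therefore bounds the second term by $O_P(\epsilon^2)$. Given $j$, the variable $r_i$ is independent of the eligibility of $i$, and $\mathbb Er_i^2\le2\epsilon B^4$. The third term thus has mean $O(\epsilon^2)$.

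**Part 4: The switches make $\psi$ large.** Condition on $(j,U,A_0)$ satisfying the events above. Let $\|\cdot\|_*$ be the square root of the conditional expected squared Euclidean norm. Divide the eligible set $E$ into the finitely many nonempty levels
$$
E_\ell=\{i:2^{-\ell}\mu<|g_i|\le2^{1-\ell}\mu\},\qquad\ell\ge1 .
$$
Switching probabilities on $E_\ell$ lie in $(\pi_\ell/2,\pi_\ell]$, where $\pi_\ell=2^{1-\ell}\theta\mu$. Note that $\sum_\ell\sqrt{\pi_\ell}=o(1)$.

Perform the switches in increasing order of $\ell$. Let $A_\ell$ be the set after level $\ell$, and let $\delta_\ell$ be the change of indicator at that level. For $i\in E_\ell$ put $\bar x_i=x_i(A_{\ell-1})$ and $\bar y_i=y_i(A_{\ell-1})$, and set both to zero outside $E$. The values on $E_\ell$ are independent of the switches at level $\ell$.

By (14),
$$
\|x(A_\ell)-x(A_{\ell-1})\|_*\le K\sqrt{\pi_\ell}\,\|\bar x_{E_\ell}\|_*,
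$$
and the same holds for $y$. This increment affects $\bar x$ only on later levels, where $|g_i|$ is smaller than anywhere on $E_\ell$. The triangle inequality now gives
$$
\|g\circ(\bar x-x(A_0))\|_*\le K\sum_\ell\sqrt{\pi_\ell}\,\|g\circ\bar x\|_*=o(1)\|g\circ\bar x\|_*,
$$
$$
\|(\bar y-y(A_0))_E\|_*\le o(1)\|\bar y\|_* .
$$
Since $b=g$ on $E$, (16) and (17) imply
$$
\|g\circ(\bar x-\mathbf 1)\|_*=o(\sqrt\epsilon),\qquad\|\bar y-g\|_*=o(\sqrt\epsilon). \tag{18}
$$

Sum (15) over the levels. The main term is the sum of $\operatorname{sign}(g_i)\bar x_i\bar y_i$ over the switched indices. Its expected absolute difference from the sum of $|g_i|$ over those indices is at most
$$
\theta\sum_i|g_i|\,\mathbb E|\bar x_i\bar y_i-g_i|\le\theta\big\{\|g\circ(\bar x-\mathbf 1)\|_*\|\bar y\|_*+\|g\|\,\|\bar y-g\|_*\big\}=o(\theta\epsilon).
$$
The sum of $|g_i|$ over the switched indices has mean $\theta\|g\|^2\ge\gamma\theta\epsilon/4$ and variance at most $\theta\mu\|g\|^2=o(1)$.

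For the remainder in (15), split $R_{A_{\ell-1}}$ into its diagonal and off-diagonal parts. Apply (13) to the latter, conditionally on the earlier levels. This gives
$$
\|\delta_\ell R_{A_{\ell-1}}\delta_\ell\bar x\|_*\le K\sqrt{\pi_\ell}\,\|(r\circ\bar x)_{E_\ell}\|_*+K\pi_\ell\|\bar x_{E_\ell}\|_* .
$$
Also $\|\delta_\ell\bar y\|_*\le\sqrt{\pi_\ell}\,\|\bar y_{E_\ell}\|_*$, and $\pi_\ell\le2\theta|g_i|$ on $E_\ell$. By the Cauchy–Schwarz inequality, the expected sum of the remainders is at most
$$
K\theta\,\|\bar y\|_*\big\{\|g\circ r\circ\bar x\|_*+\sqrt{\theta\mu}\,\|g\circ\bar x\|_*\big\}.
$$
This is $o(\theta\epsilon)$ by (16)–(18), because
$$
\|g\circ r\circ\bar x\|_*\le\|g\circ r\|+B^2\|g\circ(\bar x-\mathbf 1)\|_*=o(\sqrt\epsilon).
$$
Markov's and Chebyshev's inequalities now show that $\psi(A')\ge\gamma\theta\epsilon/8$ with probability tending to one. In particular, $\psi(A')\to\infty$ in probability.

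**Part 5: Fixing the size.** By Part 1, $|A'|$ and $|U\setminus A'|$ are both $k+O_P(\sqrt k)$. Form a set $A''$ of size $k$ by deleting uniformly chosen members of $A'$, or adding uniformly chosen members of $U\setminus A'$. In the negligible case $|U|<k$, take any uniformly random $k$-set.

Each index changes with conditional probability $O_P(k^{-1/2})$. Since $\|x(A')\|^2\le K|U|$ and $\|y(A')\|\le K$, (15) gives
$$
|\psi(A'')-\psi(A')|\le K\|\delta y(A')\|\,\|\delta x(A')\|=O_P(k^{-1/4})\,O_P(k^{1/4})=O_P(1).
$$
Thus, with probability tending to one, $I+H_{A''}$ is positive definite and $j$ is an inactive factor with negative slack.

The same size adjustment applied to $(U,A_0)$ produces a uniform $k$-set, by symmetry. By Part 1, a uniform $k$-set $A$ therefore has $I+H_A$ positive definite and some negative slack, with probability tending to one. By (6) and Lemma 1, that slack is also negative for $C$.

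Given such an $A$, choose one factor $j$ with $w_j<0$. Recovery at any $\lambda>0$ requires $\zeta_j\le\lambda w_j<0$. The variable $\zeta_j$ is centered Gaussian and does not depend on $\lambda$ or on the effect sizes. This event has probability at most $1/2$. ∎

### 6.8 Proof of Corollary 2

Choose a constant $B\ge1$ with $\|H\|\le B$, and put $\epsilon=k/p$.

**Part (a).** Enlarge $B$ so that $|H_{ij}|\le\mu:=B/\log p$. Condition (ii) follows from (7). For (i), it suffices to show that $\mathbb E\|H_U\|\to0$ when $U$ contains each index independently with probability $4\epsilon$, since then $|U|\ge3k$ with probability tending to one.

We use the decoupling argument of Bourgain and Tzafriri (1987). Assign all indices independently and uniformly to two classes, and let $U_1,U_2$ be the parts of $U$ in them. Since $H$ has zero diagonal, Jensen's inequality gives $\mathbb E\|H_U\|\le4\,\mathbb E\|H_{U_1U_2}\|$. Given the classes, $U_1$ and $U_2$ are independent.

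By the scalar Chernoff bound, all vectors $H_{U_1l}$ have squared norm at most $24\epsilon B^2$, except with probability at most $p\,2^{-24\epsilon\log^2p}=o(1)$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies the following. If independent positive semidefinite matrices of order at most $p$ have norms at most $L$, and their expected sum has norm at most $L'$, then their sum has norm at least $s\ge L'$ with probability at most $p(eL'/s)^{s/L}$.

Apply this, given $U_1$, to $\sum_{l\in U_2}H_{U_1l}H_{U_1l}^T$ with $L=24\epsilon B^2$ and $L'=4\epsilon B^2$. In the stated range of $k$ we have $\epsilon^{-1}\log(1/\epsilon)\gg\log p$, so the bound tends to zero for every fixed $s>0$. Hence $\|H_{U_1U_2}\|\to0$ in probability. It is bounded by $B$, so its mean also tends to zero. Theorem 2 applies.

**Part (b).** Condition (i) is assumed. Put $\mu=3B\sqrt{\log\log p/\log p}$ and
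$$
S_j=\{j\}\cup\{i:|H_{ij}|>\mu\}.
$$
Each $S_j$ has at most $s=1+\log p/(9\log\log p)$ elements. By symmetry, each index belongs to at most $s$ of these sets. Call $j$ *exceptional* if $I+H_{S_j}$ has an eigenvalue outside $[\tau_-,\tau_+]$.

Suppose that along a subsequence at least $\sqrt p$ indices are exceptional. Then at least $\sqrt p/s^2$ of their sets are pairwise disjoint. A random set with independent inclusion probability $\epsilon\ge1/\log p$ contains each of them independently with probability at least $\epsilon^s\ge p^{-1/4}$. With probability tending to one, it contains one of them and has size at most $3k$. By interlacing, this contradicts the eigenvalue assumption. So fewer than $\sqrt p$ indices are exceptional for large $p$.

If $j$ is not exceptional, the matrix $\Omega=I+H_{S_j}$ satisfies $(\tau_+I-\Omega)(\Omega-\tau_-I)\succeq0$. Its $(j,j)$ entry gives
$$
\sum_{i\in S_j}H_{ij}^2\le(\tau_+-1)(1-\tau_-).
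$$
Each exceptional row has sum of squares at most $B^2$. By (7),
$$
\frac1p\sum_{i,j}H_{ij}^21\{|H_{ij}|\le\mu\}\ge\frac pn-1-(\tau_+-1)(1-\tau_-)-o(1).
$$
The right side is bounded away from zero, and $\mu=o(\epsilon)$. Theorem 2 applies. ∎

### 6.9 Proof of Proposition 1

Choose $q$ as in Section 6.5 and apply Lemma 3 with $r=d\lceil\rho+1\rceil$. Let $G'$ be $G$ without the $dq^2$ all-ones rows indexed by $s=0$. Put $X_0=\mathcal H_u^-\otimes G'$, where $u$ is the largest Hadamard order giving at most $n-n^{3/4}$ runs. For large $n$ there are at least $p$ columns. Keep $p$ of them and append all-high runs to reach $n$.

Before the deletion, each block of $X_0^TX_0/(udq^3)$ equals
$$
\Gamma-J/q=(1-\alpha)I-N+q^{-2}J .
$$
By (2), we may take $I+H$ in (6) to consist of these blocks divided by $1-1/q$, restricted to the retained columns.

Identity (10) says that the matrix $K$ of Section 6.3 satisfies $K^2=rK$. Since $\Gamma-J/q$ is an average of permuted copies of $K$, we have $\|H\|\le2r$.

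For small $c_2$, bound (12) with $m=1$ shows that a random set of size at most $3k$ meets every block in at most $q^2/32$ factors, with probability tending to one. On this event Lemma 3 places all eigenvalues of the corresponding submatrix of $I+H$ in $[3/5,7/5]$. It also verifies the eigenvalue hypothesis of Lemma 2 for $Z_\ell=(1-\alpha)I-N$. Apply that lemma with $\alpha'=q^{-2}$, $\kappa=udq^3$ and $Q=q^{10}$. ∎
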